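# Towards Optimal Adversarial Robustness without the Consistency Assumption: Sharp Rates for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman optimal policy is an optimal robust policy (ORP) whenever small perturbations of the state never change the optimal action. On a connected state space, this consistency assumption of policy (CAP) forces one action to be optimal everywhere. We drop it and determine what holds for almost every reward. We consider Lipschitz dynamics with finitely many actions, finitely many random outcomes per step and countably many periodic points. From a fixed initial state, an observation attack of radius $\epsilon$ costs the Bellman optimal policy at most $\epsilon^{\alpha(1+1/D)-o(1)}$. Here $\alpha$ is a Hölder exponent of $Q^*$, and $D$ solves $\sum_\omega(\gamma p_\omega)^D=1$ for the outcome probabilities $p_\omega$. For $\alpha=1$ we give a matching lower bound for all stationary policies. In deterministic environments, including chaotic ones, the loss is smaller than every power of $\epsilon$. If the contraction factors along optimal plans sum to less than one, CAP holds after finitely many steps and small attacks cost exactly nothing. The threshold one is sharp. All guarantees extend to $Q$ functions with small Bellman infinity-error.

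## 1. Introduction

Reinforcement learning agents can be defeated by small changes to their observations (Huang et al., 2017). A basic question is whether this weakness belongs to the optimal policy itself or only to imperfect approximations of it.

Zhang et al. (2020) formalized such attacks as a state-adversarial Markov decision process (SA-MDP) and showed that an ORP may fail to exist. Li et al. (2024) argued that these failures are exceptional. They proved that under CAP the Bellman optimal policy is an ORP, and proposed to learn it by minimizing the Bellman infinity-error.

CAP cannot be taken literally. It makes the set of optimal actions locally constant, and hence constant if the state space is connected. Li et al. support it by estimating the volume of the violating states. A volume estimate does not settle the matter, because optimal trajectories may concentrate on exactly those states. The trajectories and the decision boundary are both determined by the reward, so they cannot be treated as independent.

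In this paper, we prove that for a typical reward, optimal trajectories approach the decision boundary only slowly, and we find the exact rate. The key fact is that the whole forward orbit of any state contains a bounded number of ties between actions. Consequently, all rewards near a given one together generate few optimal trajectories, and a union bound overcomes the dependence.

Our contributions are as follows.

**(1).** For almost every reward, we bound the robust loss of the Bellman optimal policy, and of every policy with small Bellman infinity-error. In deterministic environments the bound vanishes to all orders. No contraction, transition density or margin condition is assumed (Theorem 4.4).

**(2).** Under a stability condition on the optimal plans, we prove that CAP holds on a set that every trajectory enters in bounded time. The Bellman optimal policy is an exact ORP there (Theorem 5.2).

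**(3).** We show that the exponent and the stability threshold are sharp, and that the hypothesis on recurrence cannot be dropped (Theorems 6.1 and 6.2).

## 2. Related Work

**Optimal robust policies.** Li et al. (2025) replace CAP by an adversary that is forbidden to change the optimal action, and Li et al. (2026) study policy optimization in that model. Kaplowitz et al. (2026) compute approximate equilibria of SA-MDPs with history-dependent policies. Our adversary is restricted only by its radius, and our guarantees compare against all history-dependent policies.

**Action gaps.** In the worst case, a greedy policy loses an amount linear in its Bellman infinity-error (Williams & Baird, 1993). Farahmand (2011) and Hu et al. (2021) obtain faster rates under a margin condition, and Lemma A.1 adapts their argument to attacks. Our task is to prove such a condition. For finite MDPs, G. Li et al. (2020) create an action gap by perturbing the reward, in the spirit of the isolation lemma (Mulmuley et al., 1987). Their gap is inversely proportional to the number of states.

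**Typical behavior in dynamics.** Typical piecewise contractions are asymptotically periodic (Nogueira et al., 2014; Gaivão & Pires, 2024; Jain & Liverani, 2024). We borrow from this literature the idea of counting itineraries over a neighborhood of parameters. There the partition is part of the data, whereas ours is determined by a Bellman equation. Bamón et al. (2006) conjectured generic finiteness for a deterministic discounted problem on the circle, and Lopes & Oliveira (2014) treated it under a twist condition. Gao et al. (2025) study the undiscounted analogue. Our bound on the number of ties is inspired by Bernard & Contreras (2008), who bound the number of minimizing measures in generic families of Lagrangians.

## 3. Preliminaries

**Markov decision process (MDP).** The state space $\mathcal S\subset\mathbb R^d$ is compact and carries a norm $|\cdot|$. The action set $\mathcal A$ is finite, with $|\mathcal A|\ge2$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$.

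After action $a$ at state $s$, one of $m$ outcomes $\omega$ is drawn with probability $p(\omega|s,a)$, and the next state is $f_{a,\omega}(s)\in\mathcal S$. All $f_{a,\omega}$ and $p(\omega|\cdot,a)$ are Lipschitz. Deterministic environments have $m=1$.

Let $\mathcal C$ be the space of continuous functions on $\mathcal S\times\mathcal A$ with the supremum norm $\|\cdot\|$. For a reward $r\in\mathcal C$, let $Q_r$ and $V_r$ be the optimal value functions, and put $\Delta_r(s,a)=V_r(s)-Q_r(s,a)$. The *gap* $g_r(s)$ is the difference between the two largest entries of $Q_r(s,\cdot)$. A *tie* is a state with gap zero. Since $\|Q_r-Q_{r'}\|\le H\|r-r'\|$, both $\Delta$ and $g$ are jointly continuous in the reward and the state.

Let $L\ge1$ bound the Lipschitz constants of the maps $f_{a,\omega}$, and fix $\alpha_0\in(0,1]$ with $\gamma L^{\alpha_0}<1$. For Lipschitz $r$, the function $Q_r$ is $\alpha_0$-Hölder (Lemma A.1).

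**Words and plans.** A *word* $w=(a_0,\omega_0)\cdots(a_{n-1},\omega_{n-1})$ and a state $s_0=s$ determine a path $s_{t+1}=f_{a_t,\omega_t}(s_t)$. Put
$$f_w(s)=s_n,\qquad W_s(w)=\prod_{t<n}\gamma\,p(\omega_t|s_t,a_t).$$
The word is *$r$-optimal from $s$* if $\Delta_r(s_t,a_t)=0$ for all $t<n$. The *orbit* of $s$ is the set of all $f_w(s)$, including $s$. A state is *periodic* if it is fixed by $f_w$ for some nonempty $w$.

A *plan* of depth $n$ chooses each $a_t$, $t<n$, as a function of $\omega_0,\dots,\omega_{t-1}$. We identify it with its $m^n$ words, and call it optimal from $s$ if all these words are.

**State-adversarial MDP (SA-MDP).** An adversary who knows the history shows the agent an observation $x_t\in\mathcal S$ with $|x_t-s_t|\le\epsilon$. For a policy $\pi$, define
$$\mathrm{Loss}_\epsilon(\pi,s)=V_r(s)-\inf_\nu V^{\pi\circ\nu}(s),$$
where $\nu$ ranges over adversaries. No policy earns more than $V_r(s)$. The loss therefore bounds the shortfall of $\pi$ relative to the best robust policy, even a randomized one with memory. Zero loss means that $\pi$ is an ORP at $s$. We say that *CAP holds at $s$* if all states within distance $\epsilon$ of $s$ have the same optimal actions as $s$.

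For a bounded Borel function $Q$, let $\pi_Q$ be its greedy policy, with ties broken in a fixed order, and put $\pi^*=\pi_{Q_r}$. The Bellman infinity-error is $e(Q)=\sup_{s,a}|\mathcal T_BQ-Q|(s,a)$, where $\mathcal T_B$ is the Bellman optimality operator.

**Almost every reward.** Write $\|\cdot\|_{\rm Lip}$ for the supremum norm plus the Lipschitz constant. Consider
$$R=r_0+\sum_{j\ge1}\xi_j\varphi_j,$$
where $r_0$ is any Lipschitz reward, the $\xi_j$ are independent standard Gaussians, $\sum_j\|\varphi_j\|_{\rm Lip}<\infty$, and the $\varphi_j$ span a dense subspace of $\mathcal C$. A statement holds *for almost every reward* if it holds almost surely for each such $R$. The perturbation may be smooth and arbitrarily small. This is a Gaussian form of prevalence (Hunt et al., 1992).

Throughout, $\mu_0$ is a fixed initial distribution, which may be a point mass.

## 4. Generic Adversarial Robustness

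We first describe the ties of a typical reward, and then bound how much time the optimal policy spends near them.

### 4.1 Ties of a Typical Reward

**Definition 4.1 (Recurrent Tie).** A tie $z$ is *recurrent* if $f_w(z)=z$ for some nonempty word $w$ that is optimal from $z$. Let $\mathcal N\subset\mathcal C$ be the set of rewards with no recurrent tie.

**Theorem 4.2 (Sparsity of Ties).**

**(1).** If there are at most countably many periodic states, almost every reward belongs to $\mathcal N$.

**(2).** For almost every reward in $\mathcal N$, every orbit contains at most $K=\lfloor d/\alpha_0\rfloor$ ties.

The hypothesis of (1) holds if every $f_w$ with $w$ nonempty has isolated fixed points. Statement (2) covers all states simultaneously, even when orbits are dense and the ties form a hypersurface.

### 4.2 Policy Robustness under Bellman Infinity-error

The discounted time that the Bellman optimal policy spends at states with a small gap is
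$$M_r(s,\delta)=\mathbb E^{\pi^*}_s\sum_{t\ge0}\gamma^t\,\mathbf 1\{g_r(s_t)\le\delta\}.$$

**Definition 4.3 (Branching Exponent).**
$$D=\inf\Big\{\theta>0:\ \sum_\omega\big(\gamma\,p(\omega|s,a)\big)^\theta\le1\ \text{ for all }s,a\Big\}.$$

For constant probabilities, $D$ solves $\sum_\omega(\gamma p_\omega)^D=1$, an equation of the type introduced by Moran (1946). Concavity gives $D\le\log m/\log(m/\gamma)<1$. Deterministic environments have $D=0$, and we set $1/0=\infty$.

**Theorem 4.4 (Generic Robustness of the Bellman Optimal Policy).** For almost every reward $r$ in $\mathcal N$, for $\mu_0$-almost every $s$, and for every $0<\beta<1/D$, the following hold.

**(1).** There is a constant $C$ such that $M_r(s,\delta)\le C\delta^\beta$ for all $\delta\ge0$.

**(2).** If $Q_r$ is $\alpha$-Hölder, there is a constant $C'$ such that, for all $\epsilon\ge0$ and all bounded Borel $Q$,
$$\mathrm{Loss}_\epsilon(\pi_Q,s)\le C'\big(\epsilon^\alpha+e(Q)\big)^{1+\beta}.$$

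CAP can fail only where the gap is $O(\epsilon^\alpha)$. Statement (1) thus bounds the discounted number of visits to violating states by $O(\epsilon^{\alpha\beta})$. The exponent does not involve the dimension $d$. Statement (2) with $\epsilon=0$ also improves the classical linear bound for greedy policies.

**Corollary 4.5 (Deterministic Environments).** Suppose that $m=1$ and that there are at most countably many periodic states. For almost every reward and $\mu_0$-almost every $s$,
$$\mathrm{Loss}_\epsilon(\pi_Q,s)=O\big((\epsilon+e(Q))^k\big)\quad\text{for every }k\ge1.$$
Moreover, the earliest time $\tau(\epsilon)$ at which an attack can change an action of $\pi^*$ satisfies $\tau(\epsilon)/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$.

**Remark 4.6.** The constants depend on $r$ and $s$, and the proof does not make them explicit. The dependence on $s$ is unavoidable, since $s$ may itself be close to a tie. In particular, the rates need not survive averaging over a continuous $\mu_0$.

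## 5. Exact Consistency under Stable Dynamics

We now ask when the loss is exactly zero. Let $\ell_w(s)$ be the infimum, over neighborhoods $U$ of $s$ in $\mathcal S$, of the Lipschitz constant of $f_w$ on $U$.

**Definition 5.1 (Dispersion Rate).** Put
$$\kappa_n(r)=\sup_s\max_P\sum_{w\in P}\ell_w(s),\qquad \kappa(r)=\lim_{n\to\infty}\kappa_n(r)^{1/n},$$
where $P$ ranges over plans of depth $n$ that are $r$-optimal from $s$.

The limit exists because $\ell_{uv}(s)\le\ell_u(s)\ell_v(f_u(s))$ makes $\kappa_n$ submultiplicative. If $\sum_\omega\mathrm{Lip}(f_{a,\omega})<1$ for every $a$, then $\kappa(r)<1$ for every reward, however many actions there are. In general only optimal plans matter, and other actions may be unstable.

A *$\delta$-path* is a sequence $s_0,a_0,s_1,\dots$ in which every step satisfies $\Delta_r(s_t,a_t)\le\delta$ and $|s_{t+1}-f_{a_t,\omega}(s_t)|\le\delta$ for some $\omega$.

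**Theorem 5.2 (Generic Validity of CAP).** For almost every reward $r$ with $\kappa(r)<1$, there are $N$ and $\delta>0$ such that every $\delta$-path satisfies $g_r(s_t)>\delta$ for all $t\ge N$.

Let $\Lambda$ be the set of endpoints of $\delta$-paths of length $N$. There is $\epsilon_0>0$ such that the following hold whenever $\epsilon+e(Q)\le\epsilon_0$.

**(1).** CAP holds at every $s\in\Lambda$, and $\mathrm{Loss}_\epsilon(\pi_Q,s)=0$ there.

**(2).** From every initial state and under every attack, $\pi_Q$ stays in $\Lambda$ and acts optimally from time $N$ on.

In addition, for $\mu_0$-almost every $s$, we have $\mathrm{Loss}_\epsilon(\pi_Q,s)=0$ once $\epsilon+e(Q)$ is below a positive threshold depending on $s$.

This theorem needs no hypothesis on periodic states. It recovers the conclusion of Li et al. (2024) on $\Lambda$, with CAP derived from the dynamics.

## 6. Necessity of the Conditions

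One family of environments shows that both preceding theorems are sharp.

**Theorem 6.1 (Sharpness of the Exponent and the Threshold).** Fix $\gamma$ and positive outcome probabilities $p_1,\dots,p_m$, with $m\ge2$. There is a two-action environment on $[0,1]$ with these probabilities, countably many periodic states, $\alpha_0=1$ and $\kappa\equiv1$, with the following property. For every $r$ in a nonempty $\|\cdot\|_{\rm Lip}$-open set, there is $c>0$ such that
$$M_r(s,\delta)\ge c\,\delta^{1/D},\qquad \mathrm{Loss}_\epsilon(\pi,s)\ge c\,\epsilon^{1+1/D}$$
for all states $s$, all stationary randomized policies $\pi$, and all sufficiently small $\delta,\epsilon>0$.

This set has positive probability when $r_0$ belongs to it. Hence $1/D$ cannot be increased in Theorem 4.4, and $\kappa<1$ cannot be relaxed to $\kappa\le1$ in Theorem 5.2. For typical rewards in this set, the Bellman optimal policy and the best stationary defense both lose $\epsilon^{1+1/D+o(1)}$.

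**Theorem 6.2 (Necessity of Excluding Recurrent Ties).** There are a deterministic affine environment, a state $s$, and a nonempty $\|\cdot\|_{\rm Lip}$-open set of rewards for which $M_r(s,\delta)\ge c\,\delta^3$ for some $c>0$ and all small $\delta$.

In this example, the optimal trajectory performs a bisection search for its own decision boundary.

## 7. Conclusion

For almost every reward, the Bellman optimal policy is an ORP up to an error governed by the branching of the environment, provided that ties do not recur. The error vanishes to all orders under deterministic dynamics and vanishes exactly when $\kappa<1$. Small Bellman infinity-error preserves both conclusions. The results are asymptotic and give no certificate at a prescribed radius. Explicit constants, discontinuous dynamics, continuous noise and continuous actions are outside their scope.

## References

- Bamón, R., Kiwi, J., Rivera-Letelier, J., and Urzúa, R. On the topology of solenoidal attractors of the cylinder. *Ann. Inst. H. Poincaré C*, 2006.
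- Bernard, P. and Contreras, G. A generic property of families of Lagrangian systems. *Annals of Mathematics*, 2008.
- Farahmand, A.-m. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.
- Gaivão, J. P. and Pires, B. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.
- Gao, R., Shen, W., and Zhang, R. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949, 2025.
- Hu, Y., Kallus, N., and Uehara, M. Fast rates for the regret of offline reinforcement learning. *COLT*, 2021.
- Huang, S., Papernot, N., Goodfellow, I., Duan, Y., and Abbeel, P. Adversarial attacks on neural network policies. arXiv:1702.02284, 2017.
- Hunt, B. R., Sauer, T., and Yorke, J. A. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.*, 1992.
- Jain, S. and Liverani, C. Piecewise contractions. arXiv:2404.02371, 2024.
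- Kaplowitz, B. G., et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
- Li, H., et al. Towards optimal adversarial robust Q-learning with Bellman infinity-error. *ICML*, 2024.
- Li, H., et al. Towards optimal adversarial robust reinforcement learning with infinity measurement error. arXiv:2502.16734, 2025.
- Li, H., et al. On the tension between optimality and adversarial robustness in policy optimization. *ICLR*, 2026.
- Lopes, A. O. and Oliveira, E. R. On the thin boundary of the fat attractor. arXiv:1402.7313, 2014.
- Moran, P. A. P. Additive functions of intervals and Hausdorff measure. *Proc. Cambridge Philos. Soc.*, 1946.
- Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
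- Nogueira, A., Pires, B., and Rosales, R. A. Asymptotically periodic piecewise contractions of the interval. *Nonlinearity*, 2014.
- Williams, R. J. and Baird, L. C. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.
- Zhang, H., et al. Robust deep reinforcement learning against adversarial perturbations on state observations. *NeurIPS*, 2020.

## A. Theorems and Proofs of Generic Adversarial Robustness

The symbol $\Pr$ refers to the random reward $R$, which is almost surely Lipschitz. Neighborhoods are open, and constants $C$ may change from line to line. The spaces $\mathcal C$ and $\mathcal C\times\mathcal S$ are separable metric spaces, so every open cover of any subset has a countable subcover.

### A.1 From Gaps to Robust Loss

**Lemma A.1.**

**(1).** If $r$ is Lipschitz, then $Q_r$ is $\alpha_0$-Hölder.

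**(2).** Suppose that $Q_r$ is $\alpha$-Hölder with constant $L_r$, and put $\delta=2(L_r\epsilon^\alpha+He(Q))$. Under any attack, every action of $\pi_Q$ satisfies $\Delta_r(s_t,a_t)\le\delta$, and
$$\mathrm{Loss}_\epsilon(\pi_Q,s)\le H\delta\,M_r(s,\delta).$$

*Proof.* (1) Value iteration from zero stays bounded by $H\|r\|$. One iteration turns an $\alpha_0$-Hölder constant $B$ into at most $C+\gamma L^{\alpha_0}B$. These constants stay bounded, so the limit is Hölder.

(2) Contraction gives $\|Q-Q_r\|\le He(Q)$. Hence $|Q(x_t,a)-Q_r(s_t,a)|\le\delta/2$ for all $a$, which proves the first claim.

Let $\tau$ be the first time at which $g_r(s_t)\le\delta$. Before $\tau$, the chosen action must be $\pi^*(s_t)$. So $\tau$ has the same law as under $\pi^*$ without attack. Telescoping the Bellman equation shows that the loss against this adversary is
$$\mathbb E\sum_t\gamma^t\Delta_r(s_t,a_t)\le H\delta\,\mathbb E\gamma^\tau\le H\delta\,M_r(s,\delta).\qquad\square$$

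### A.2 Small Gaps at Prescribed States

**Lemma A.2.** A fixed state $s$ is almost surely not a tie.

*Proof.* The value $V_R(s)$ is a finite convex function of each $\xi_j$. By Fubini's theorem, all its partial derivatives exist almost surely.

Let $\mu$ be the discounted state-action occupancy measure of an optimal policy started at $s$. Then $\int(R+t\varphi_j)\,d\mu\le V_{R+t\varphi_j}(s)$, with equality at $t=0$. Hence $\int\varphi_j\,d\mu$ equals the $j$th partial derivative. By density of the span, all optimal policies have the same $\mu$.

Suppose that $a\ne b$ are both optimal at $s$. Take two deterministic stationary optimal policies that choose $a$ and $b$ there. The first gives the point $(s,a)$ mass at least $1$, and the second gives it mass $0$. This is a contradiction. $\square$

**Lemma A.3.** Let $r\in\mathcal N$, and let $z_1,\dots,z_k$ be distinct ties of $r$. There are neighborhoods $\mathcal U\ni r$ and $U_i\ni z_i$ and a constant $C$ such that, for all $x_i\in U_i$ and $\delta\ge0$,
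$$\Pr\big(R\in\mathcal U,\ g_R(x_i)\le\delta\text{ for all }i\big)\le C\delta^k.$$

*Proof.* **Step 1: choice of perturbations.** Write $i\to j$ if a nonempty $r$-optimal word leads from $z_i$ to $z_j$. This relation is transitive, and it is irreflexive because $r\in\mathcal N$. Renumber the ties so that $i\to j$ implies $j>i$.

Let $\mathcal A_i$ be the set of optimal actions at $z_i$. Put $I=\{(i,a):a\in\mathcal A_i\}$, $n=|I|$ and $\eta=1/(6nH^k)$. Choose $T\ge1$ with $\gamma^T\le\eta$.

The set $F=\{f_w(z_i):i\le k,\ |w|\le T\}$ is finite. For each $(j,b)\in I$, density provides $h_{j,b}\in\mathrm{span}\{\varphi_l\}$ with $\|h_{j,b}\|\le2$ that differs by less than $\eta$ from the indicator of $(z_j,b)$ on $F\times\mathcal A$.

Choose $\mathcal U$ and $U_i$ so that the following hold for all $r'\in\mathcal U$ and $x\in U_i$.

- **(a)** Under $Q_{r'}(x,\cdot)$, every action in $\mathcal A_i$ is strictly better than every action outside $\mathcal A_i$.
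- **(b)** Suppose that a word of length at most $T$ begins with an action in $\mathcal A_i$, and that its later actions are $r'$-optimal along its path from $x$. Then it is $r$-optimal from $z_i$.
- **(c)** For $|w|\le T$, $a\in\mathcal A$ and $(j,b)\in I$, the number $h_{j,b}(f_w(x),a)$ is within $\eta$ of $\mathbf 1\{f_w(z_i)=z_j,\ a=b\}$.

Each condition follows by preserving finitely many strict inequalities. For (b), note that a word that is not optimal from $z_i$ has a step with $\Delta_r>0$.

**Step 2: the perturbations move the $Q$ values.** For $u\in\mathbb R^I$, put
$$h_u=\sum_{(j,b)\in I}u_{j,b}h_{j,b},\qquad \bar u_i=\max_{a\in\mathcal A_i}|u_{i,a}|,\qquad |u|_\infty=\max_i\bar u_i.$$
Suppose that $r'$ and $r'+h_u$ both lie in $\mathcal U$. For $(i,a)\in I$, let $E_{i,a}=Q_{r'+h_u}(x_i,a)-Q_{r'}(x_i,a)$.

Consider the two strategies that play $a$ at $x_i$ and then act optimally for $r'$ and for $r'+h_u$, respectively. The number $E_{i,a}$ lies between their values of $\mathbb E\sum_t\gamma^th_u(s_t,a_t)$. Under either strategy, (b) and (c) give
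$$|h_u(s_0,a_0)-u_{i,a}|\le n\eta|u|_\infty,\qquad |h_u(s_t,a_t)|\le\max_{j>i}\bar u_j+n\eta|u|_\infty\quad(1\le t\le T),$$
where an empty maximum is zero. For $t>T$ we use $\|h_u\|\le2n|u|_\infty$. Summing,
$$|E_{i,a}-u_{i,a}|\le\gamma H\max_{j>i}\bar u_j+3nH\eta|u|_\infty.$$

Put $E'=\max_I|E_{i,a}|+3nH\eta|u|_\infty$. Then $\bar u_i\le E'+\gamma H\max_{j>i}\bar u_j$. Since $1+\gamma H^l\le H^l$ for $l\ge1$, backward induction gives $\bar u_i\le H^{k-i}E'$. By the choice of $\eta$,
$$|u|_\infty\le2H^{k-1}\max_I|E_{i,a}|.\tag{1}$$

**Step 3: integration.** Applying (1) with $r'=r$ and small $u$ shows that the $h_{j,b}$ are linearly independent. They involve finitely many $\varphi_l$. Project the corresponding Gaussian vector orthogonally onto the span of their coefficient vectors. This gives $R=R'+h_X$, where $X$ is a nondegenerate Gaussian vector in $\mathbb R^I$, independent of $R'$.

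Condition on $R'$, and define $\Psi(u)=(Q_{R'+h_u}(x_i,a))_{(i,a)\in I}$. This map is $2nH$-Lipschitz. By (1), its restriction to $G=\{u:R'+h_u\in\mathcal U\}$ has a $2H^{k-1}$-Lipschitz inverse.

Call $u\in G$ bad if all $k$ gaps are at most $\delta$. By (a) and $|\mathcal A_i|\ge2$, each of the $k$ blocks of $\Psi(u)$ then has two coordinates within $\delta$ of each other. Such vectors occupy volume at most $C\delta^k$ in any cube of side $2nH$. Therefore the bad points occupy volume at most $C\delta^k$ in every unit cube.

The suprema of the density of $X$ over the cubes of the unit grid are summable. All constants are independent of $R'$ and of the $x_i$, and the lemma follows. $\square$

**Corollary A.4.** Every $r\in\mathcal N$ has a neighborhood $\mathcal U$ and a constant $C$ such that
$$\Pr\big(R\in\mathcal U,\ g_R(x)\le\delta\big)\le C\delta\qquad\text{for all }x\in\mathcal S,\ \delta\ge0.\tag{2}$$

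*Proof.* Apply Lemma A.3 with $k=1$ at each tie. The ties form a compact set, so finitely many of the resulting state neighborhoods cover them. Intersect the corresponding reward neighborhoods.

Outside the covered region, $g_r\ge2c$ for some $c>0$. Shrink $\mathcal U$ so that $g_{r'}>c$ there for all $r'\in\mathcal U$. For $x$ outside the covered region, the probability in (2) is then at most $\delta/c$. $\square$

### A.3 Sparsity of Ties

*Proof of Theorem 4.2.* A recurrent tie is periodic, so (1) follows from Lemma A.2.

For (2), put $k=K+1$, so that $k\alpha_0>d$. Fix words $w_1,\dots,w_k$. Let $Y$ be the set of pairs $(r,s)\in\mathcal N\times\mathcal S$ for which the states $f_{w_i}(s)$ are distinct ties of $r$. Lemma A.3 gives each pair a neighborhood $\mathcal U\times B$, with $B=\bigcap_if_{w_i}^{-1}(U_i)$. Countably many of these cover $Y$. Fix one of them.

For each $l$, choose a $2^{-l}$-net $B_l\subset B$ of $B$ with at most $C2^{ld}$ points. Let $\mathcal E_l$ be the event that $R\in\mathcal U$ and some $x\in B_l$ satisfies
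$$g_R(f_{w_i}(x))\le l\,2^{-l\alpha_0}\quad\text{for all }i.$$
By Lemma A.3, $\Pr(\mathcal E_l)\le Cl^k2^{l(d-k\alpha_0)}\to0$.

Suppose that $R\in\mathcal U$ and that all $f_{w_i}(s)$ are ties for some $s\in B$. Since $g_R$ is $\alpha_0$-Hölder, $\mathcal E_l$ occurs for all large $l$. This has probability zero. A countable union over the neighborhoods and the tuples of words completes the proof. $\square$

Call $r$ *regular* if it is Lipschitz, belongs to $\mathcal N$, and has at most $K$ ties in every orbit. Let $\mathrm{Opt}_q(s)$ be the set of words of length $q$ that are $r$-optimal from $s$.

**Lemma A.5.** Let $r$ be regular, $s\in\mathcal S$ and $q\ge1$.

**(1).** $\mathrm{Opt}_q(s)$ is a union of at most $|\mathcal A|^K$ plans that are optimal from $s$.

**(2).** There is a neighborhood $\mathcal U_s\times U_s$ of $(r,s)$ such that, for every $(r',x)$ in it, all words of length $q$ that are $r'$-optimal from $x$ belong to $\mathrm{Opt}_q(s)$.

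*Proof.* Choosing an optimal action at each tie in the orbit of $s$ determines an optimal plan. There are at most $|\mathcal A|^K$ choices. An optimal path visits each tie at most once, so it agrees with one of them. This proves (1).

Each of the finitely many words outside $\mathrm{Opt}_q(s)$ has a step with $\Delta_r>0$. This inequality persists near $(r,s)$, which proves (2). $\square$

### A.4 The Robustness Exponent

*Proof of Theorem 4.4.* Fix $s$ and $\theta\in(D,1]$. Taking $\theta'\in(D,\theta)$, we have
$$c:=\sup_{x,a}\sum_\omega(\gamma p(\omega|x,a))^\theta\le\gamma^{\theta-\theta'}<1.$$
By induction on the depth, every plan $P$ of depth $q$ satisfies $\sum_{w\in P}W_x(w)^\theta\le c^q$ for every $x$. Choose $q$ with $|\mathcal A|^Kc^q\le1/2$. This is possible because $K$ does not depend on $q$.

Fix a regular reward $r$. Cover $\mathcal S$ by finitely many of the state neighborhoods in Lemma A.5. Let $\mathcal U$ be the intersection of the corresponding reward neighborhoods and the neighborhood in Corollary A.4. For every $x$, the words of length $q$ that are optimal from $x$ for *some* reward in $\mathcal U$ lie in at most $|\mathcal A|^K$ plans. Their values of $W_x(w)^\theta$ therefore sum to at most $1/2$.

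Let $\mathcal W$ be the set of all finite words that are optimal from $s$ for some reward in $\mathcal U$. This set is not random. Splitting words into blocks of length $q$ gives
$$\sum_{w\in\mathcal W,\ |w|=jq+l}W_s(w)^\theta\le2^{-j}|\mathcal A|^l\qquad(j\ge0,\ 0\le l<q).$$
Thus $Z=\sum_{w\in\mathcal W}W_s(w)^\theta$ is finite.

On the event $R\in\mathcal U$, subadditivity of $t\mapsto t^\theta$ gives
$$M_R(s,\delta)^\theta\le\sum_{w\in\mathcal W}W_s(w)^\theta\,\mathbf 1\{g_R(f_w(s))\le\delta\}.$$
Each $f_w(s)$ is a fixed state, so (2) yields
$$\mathbb E\big[\mathbf 1\{R\in\mathcal U\}\,M_R(s,\delta)^\theta\big]\le CZ\delta.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely on $\{R\in\mathcal U\}$ we have $M_R(s,2^{-l})^\theta\le l^22^{-l}$ for all large $l$. Since $M_R$ is monotone in $\delta$ and at most $H$, statement (1) follows for every $\beta<1/\theta$.

Countably many sets $\mathcal U$ cover the regular rewards, and almost every reward in $\mathcal N$ is regular. Letting $\theta$ decrease to $D$ along a sequence proves (1) for the fixed state $s$.

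The function $M_r(s,\delta)$ is jointly Borel in $(r,s)$. The set $\mathcal N$ is also Borel: by compactness of $\mathcal S$, the rewards with a tie recurring along a given word form a closed set. Fubini's theorem therefore gives (1) for $\mu_0$-almost every $s$. Statement (2) follows from Lemma A.1. $\square$

*Proof of Corollary 4.5.* By Theorem 4.2, Theorem 4.4 applies with $\alpha=\alpha_0$ and arbitrarily large $\beta$. This gives the loss bound. An attack can first change an action of $\pi^*$ only at a state of the unattacked trajectory with gap at most $2L_r\epsilon^{\alpha_0}$. Hence
$$\gamma^{\tau(\epsilon)}\le M_r(s,2L_r\epsilon^{\alpha_0})\le C_\beta\,\epsilon^{\alpha_0\beta}$$
for every $\beta$. Taking logarithms proves the second claim. $\square$

## B. Theorems and Proofs of Exact Consistency

*Proof of Theorem 5.2.* **Step 1: regularity.** If $f_w(z)=z$ and $\ell_w(z)<1$, then $z$ is an isolated fixed point of $f_w$. Over all words there are only countably many such states. By Lemma A.2, almost surely none of them is a tie.

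Suppose that $\kappa(r)<1$ and that a tie $z$ recurs along an optimal word $w$. Every power $w^j$ is optimal from $z$, so $\ell_{w^j}(z)\le\kappa_{j|w|}(r)<1$ for large $j$. Thus $z$ belongs to the countable set above. By Theorem 4.2(2), almost every reward with $\kappa(r)<1$ is therefore regular.

**Step 2: a contracting cover.** Fix a regular $r$ with $\kappa(r)<1$, and choose $q$ with $|\mathcal A|^K\kappa_q(r)<1/2$. By Lemma A.5(1), we may shrink each $U_s$ so that
$$\sum_{v\in\mathrm{Opt}_q(s)}\mathrm{Lip}(f_v|_{U_s})\le\tfrac12.\tag{3}$$
Take a finite subcover. Choose $\rho>0$ such that every subset of $\mathcal S$ of diameter at most $\rho$ lies in one of its members. Let $\mathcal U$ be the intersection of the corresponding $\mathcal U_s$ and the neighborhood in Corollary A.4.

**Step 3: $Q_r$ is Lipschitz.** Let $|x-y|\le\rho$, and let $w$ be $r$-optimal from $x$. Applying (3) block by block gives
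$$|f_w(x)-f_w(y)|\le L^q2^{-\lfloor|w|/q\rfloor}|x-y|.$$
Take the infinite plan generated by $\pi^*$ from $x$. Run it from both $x$ and $y$, coupling the outcomes maximally at each step.

The displayed distances are summable over time and $p$ is Lipschitz. So the outcomes ever differ with probability at most $C|x-y|$. While they agree, the accumulated rewards differ by at most $C|x-y|$. Hence $V_r(y)\ge V_r(x)-C|x-y|$. By symmetry and boundedness, $V_r$ is Lipschitz, and so is $Q_r$.

**Step 4: late ties have probability zero.** Let $\mathcal D_0$ be a finite cover of $\mathcal S$ by nonempty sets of diameter at most $\rho$. For each $E\in\mathcal D_j$, choose a member $U_s\supset E$ of the subcover, and put all the sets $f_v(E)$, $v\in\mathrm{Opt}_q(s)$, into $\mathcal D_{j+1}$. By (3), the diameters remain at most $\rho$, and
$$\sum_{E\in\mathcal D_j}\operatorname{diam}E\le C2^{-j}.$$
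By Lemma A.5(2), every path of length $jq$ that is optimal for a reward in $\mathcal U$ ends in a member of $\mathcal D_j$.

Choose points $x_E\in E$. By (2),
$$\Pr\big(R\in\mathcal U,\ g_R(x_E)\le j\operatorname{diam}E\text{ for some }E\in\mathcal D_j\big)\le Cj2^{-j}.$$
Suppose that $R\in\mathcal U$, that $Q_R$ is Lipschitz, and that optimal paths of every length end at ties. Then this event occurs for all large $j$, which has probability zero.

Countably many sets $\mathcal U$ cover the regular rewards with $\kappa<1$, and Step 3 applies to each such reward. So for almost every reward with $\kappa<1$, there is $N$ such that no optimal path of length $N$ ends at a tie.

**Step 5: a uniform gap.** Fix such a reward and $N$. Suppose that, for each $n$, some $(1/n)$-path of length $N$ ends at a state with gap at most $1/n$. Pass to a subsequence with a constant word and convergent states. The limit is an optimal path ending at a tie, a contradiction.

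Hence, for some $\delta>0$, all $\delta$-paths have $g_r(s_N)>\delta$. Any $N$ consecutive steps of a $\delta$-path form a $\delta$-path. Thus $s_t\in\Lambda$ and $g_r(s_t)>\delta$ for all $t\ge N$.

**Step 6: robustness.** Let $L_r$ be the Lipschitz constant of $Q_r$, and put $\epsilon_0=\delta/(2\max\{L_r,H\})$. On $\Lambda$ the gap exceeds $2L_r\epsilon$, so CAP holds there.

By Lemma A.1, every attacked trajectory of $\pi_Q$ is a $\delta$-path. For $t\ge N$ we have $\Delta_r(s_t,a_t)\le\delta<g_r(s_t)$, so $a_t$ is optimal. This proves (2). If the trajectory starts in $\Lambda$, prepend a $\delta$-path of length $N$ ending at its initial state. All its actions are then optimal, which proves (1).

Finally, orbits are countable. By Lemma A.2 and Fubini's theorem, for almost every reward the orbit of $\mu_0$-almost every $s$ contains no tie. Only finitely many states are reachable from $s$ before time $N$. Hence $M_r(s,\delta')=0$ for some $\delta'>0$, and Lemma A.1 gives the last assertion. $\square$

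## C. Theorems and Proofs of Necessity

### C.1 The Exponent and the Threshold

*Proof of Theorem 6.1.* The numbers $\lambda_\omega=(\gamma p_\omega)^D$ sum to one. Divide $[0,1]$ into consecutive intervals of these lengths. For both actions $a\in\{0,1\}$, let $f_{a,\omega}$ be the increasing affine map from $[0,1]$ onto the $\omega$th interval.

Each nonempty word is a contraction. So there are countably many periodic states, and we may take $\alpha_0=1$. The slopes of the words in any plan sum to one, so $\kappa\equiv1$.

The interval $f_w([0,1])$ has length $W_s(w)^D$. Prepending an outcome to $w$ subdivides this interval in the proportions $\lambda_\omega$. Given an interval $J\subset[0,1]$, follow nested intervals containing its midpoint until the length first drops to at most $|J|/2$. For closed $J$, the resulting interval lies in $J$, and it has length at least $\lambda_{\min}|J|/2$. Therefore, for every policy and every initial state,
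$$\mathbb E_s\sum_t\gamma^t\mathbf 1\{s_t\in J\}\ge(\lambda_{\min}|J|/2)^{1/D}.\tag{4}$$

Let $r_0(s,a)=a(s-\tfrac12)$ and $\|r-r_0\|_{\rm Lip}<1/8$. The function $\psi=r(\cdot,1)-r(\cdot,0)$ has difference quotients in $[3/4,5/4]$ and a unique zero $z\in(0,1)$. Actions do not affect transitions, so $g_r=|\psi|$. Applying (4) to $[z,z+\delta/2]$ gives the bound on $M_r$.

Now let the adversary show $z$ whenever the state lies in $J_-=[z-\epsilon,z-\epsilon/2]$ or $J_+=[z+\epsilon/2,z+\epsilon]$. These intervals have different optimal actions, and their gaps are at least $\epsilon/4$. On one of them, $\pi(\cdot|z)$ chooses the wrong action with probability at least $1/2$. By (4),
$$\mathrm{Loss}_\epsilon(\pi,s)\ge\frac\epsilon8\Big(\frac{\lambda_{\min}\epsilon}{4}\Big)^{1/D}.\qquad\square$$

### C.2 Recurrent Ties

*Proof of Theorem 6.2.* Take $\gamma=1/2$ and $\mathcal S=\{(u,v):v\ge0,\ |u|+v\le1\}$, with the $\ell^1$ norm. The two actions are
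$$f_\pm(u,v)=(u\pm v/4,\ 3v/4).$$
Both maps preserve $\mathcal S$ and are $1$-Lipschitz. Let $r_0((u,v),\pm)=\mp u$ and $\|r-r_0\|_{\rm Lip}<0.1$. Then $V_r$ is $2.2$-Lipschitz.

The function $\psi(u)=r((u,0),+)-r((u,0),-)$ has difference quotients in $[-2.2,-1.8]$ and a zero $z$ with $|z|\le0.1$. Moreover,
$$\big|Q_r((u,v),+)-Q_r((u,v),-)-\psi(u)\big|\le0.2v+\tfrac12\cdot2.2\cdot\tfrac v2=0.75v.$$

Suppose that $|u-z|\le v$. If $|u-z|>v/2$, then $|\psi(u)|>0.9v$, so the optimal action moves $u$ towards $z$ and leaves it within $3v/4$ of $z$. If $|u-z|\le v/2$, either action leaves it within $3v/4$ of $z$.

Starting from $s=(0,1)$, the optimal trajectory thus satisfies $|u_t-z|\le v_t=(3/4)^t$. Hence $g_r(s_t)\le3(3/4)^t$. Let $t$ be the first time at which this bound is at most $\delta$. Since $(3/4)^3<1/2$, we obtain $M_r(s,\delta)\ge2^{-t}\ge(3/4)^{3t}\ge(\delta/4)^3$ for $0<\delta<3$. $\square$
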